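\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\Tc}{T^{\mathrm{c}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\title{Minimum Convergence Time of Heterogeneous Bounded Confidence Dynamics with Controlled Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ agents with opinions in the unit ball of $\mathbb{R}^d$ and confidence bounds at least $r$, where $r\le 1/128$. Cheng, Chen, Mei and Bullo showed that a controller who chooses the directed interaction edges can reach an equilibrium in $O(\frac nr\log\frac1r)$ steps, and deduced convergence under random interactions. This paper shows how far their bound can be improved. For $d\ge1+\log_2n$, the worst-case minimum time is $\Theta\big(\frac nr\big(1+\frac{\log(1/r)}{\log n}\big)\big)$, so the possible gain is a factor of order $\min\{\log n,\log(1/r)\}$. The lower bound holds for every sequence of edge sets, and hence for every law of random interactions. In a fixed dimension the growth in $n$ disappears: the worst case over all $n$ lies between $(16r)^{-(d-1)/2}-1$ and $(C/r)^{d/2+3}$. If $d\ge7$ is fixed and some agent has confidence bound at least $2$, it equals $r^{-(d-1)/2+o(1)}$ as $r\to0$.
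\end{abstract}

\section{Introduction}

In a bounded confidence (BC) model, an agent takes into account only the opinions that are close enough to its own. The standard examples are the Hegselmann--Krause (HK) model \citep{HK} and the Deffuant--Weisbuch (DW) model \citep{DW}; see \citet{survey} for a survey. When all confidence bounds are equal, the HK model stops after polynomially many steps \citep{BBCN,Mart}. When the bounds differ, agents with large bounds can pull the others over long distances \citep{Lorenz}, and the HK model need not converge at all \citep{ET}.

Convergence is restored when the interactions are random. This was proved for the heterogeneous DW model by \citet{Chen20,Chen24}, and for heterogeneous HK averaging over random directed graphs by \citet{CCMB}. These proofs use a method of \citet{Chen17}: the random edges are replaced by a control input, and one looks for a short control that leads to the desired set of states. The quantitative core of \citet{CCMB} is such a control. For $n$ opinions in the unit ball of $\mathbb{R}^d$ and smallest confidence bound $r$, it reaches an equilibrium within a time $T_n$ of order $\frac nr\log\frac2r$. Their Remark~9 suggests that the order $n$ is hard to improve, on the evidence of an unfavorable sequence of mergers in their algorithm. We know of no lower bound that applies to all controls, and of no later improvement of $T_n$.

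Other ways of controlling BC models have been studied. \citet{LU} choose the communicating pairs in the DW model to enforce or prevent consensus. \citet{Kurz} bounds the optimal convergence time of the homogeneous scalar HK model with strategic agents who may announce any opinion. \citet{NGW} steer a continuous-time model through its edge weights. In the problem considered here no opinion can be placed freely, and every move is an unweighted average.

This paper studies the minimum time that the edge controller needs in the worst case. For small $r$ and $d\ge1+\log_2n$, we determine it up to a constant factor. In this range the order $n/r$ is necessary, while the factor $\log(1/r)$ can be replaced by $1+\log_n(1/r)$ and by nothing of smaller order. In a fixed dimension, by contrast, the time is bounded independently of $n$. Merging clusters one after another gives a bound $r^{-d-O(1)}$, and we show that the true exponent is $d/2+O(1)$. When one agent trusts everybody and $d\ge7$, we find the exact exponent $(d-1)/2$. It is the exponent of the number of disjoint caps of depth $r$ in the ball.

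Section~\ref{sec:model} describes the model and states the results. Section~\ref{sec:proofs} proves them, except for one estimate that is left to Appendix~\ref{app}. Section~\ref{sec:concl} lists what remains open.

\section{The model and main results}\label{sec:model}

\subsection{Preliminaries and assumptions}

There are $n\ge3$ agents. Agent $i$ has an opinion $\x_i(t)$ in the closed Euclidean unit ball $\B\subset\mathbb{R}^d$ and a confidence bound $r_i$, where $r_1\ge\dots\ge r_n\ge r$ and $0<r\le1$. Given a set $\mathcal{E}_t$ of ordered pairs of distinct agents, the opinions are updated by
\begin{equation}\label{model}
\begin{aligned}
\mcN_i(t)&=\{j:(i,j)\in\mathcal{E}_t,\ \|\x_i(t)-\x_j(t)\|\le r_i\},\\
\x_i(t+1)&=\frac1{1+|\mcN_i(t)|}\Big(\x_i(t)+\sum_{j\in\mcN_i(t)}\x_j(t)\Big).
\end{aligned}
\end{equation}
Following \citet{CCMB}, we call \eqref{model} the \emph{controllable interaction} (CIBC) system when the sets $\mathcal{E}_t$ are chosen freely, and the \emph{random interaction} (RIBC) system when they are random. A state is an \emph{equilibrium} if, for all $i$ and $j$, either $\x_i=\x_j$ or $\|\x_i-\x_j\|>\max\{r_i,r_j\}$. If $r_1\ge2$, the equilibria are the consensus states.

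For given bounds and a given initial state, consider the least number of steps in which the CIBC system can reach an equilibrium. Let $T^*(n,d,r)$ be the supremum of this number over all initial states and all bounds with $r_n\ge r$. Let $\Tc(n,d,r)\le T^*(n,d,r)$ be the same supremum restricted to $r_1\ge2$. We write
\[
\Lambda(n,r):=1+\frac{\log(1/r)}{\log n},\qquad \ell:=\log\frac2r .
\]
The positive constants $c$ and $C$, and those implied by $O(\cdot)$, are absolute unless stated otherwise.

\subsection{Minimum convergence time and main results}

\begin{thm}[\textbf{Sharp order in high dimension}]\label{thm1}
\leavevmode
\begin{enumerate}
\item[(i)] For all $n$, $d$ and $r$, we have $T^*(n,d,r)\le132\,\frac nr\Lambda(n,r)$.
\item[(ii)] If $r\le1/128$ and $d\ge1+\log_2n$, then $\Tc(n,d,r)\ge c\,\frac nr\Lambda(n,r)$.
\item[(iii)] If $r\le1/128$, then $\Tc(n,d,r)\ge\frac1{96r}\Lambda(n,r)$ in every dimension.
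\end{enumerate}
\end{thm}

In the range of (ii), the ratio $T_n/T^*$ therefore has order $\min\{\log n,\log(1/r)\}$. By (iii), for fixed $n$ the order $\frac1r\log\frac1r$ of $T_n$ is optimal, even for three agents on a line.

\begin{thm}[\textbf{Bounds independent of the number of agents}]\label{thm2}
For all $n$ and $d$, and all $r\le1/128$,
\[
\min\big\{n-1,\,(16r)^{-(d-1)/2}\big\}-1\le\Tc(n,d,r)\le T^*(n,d,r)\le(C/r)^{d/2+3}.
\]
\end{thm}

In particular, for fixed $r$, growth linear in $n$ requires a dimension of order at least $\log n$.

\begin{thm}[\textbf{Exact exponent for consensus}]\label{thm3}
For every fixed $d\ge7$,
\[
\sup_n\Tc(n,d,r)=r^{-(d-1)/2+o(1)}\qquad\text{as } r\to0 .
\]
\end{thm}

The example behind Theorem~\ref{thm1}(ii) also excludes fast approximate convergence.

\begin{cor}[\textbf{Slow convergence under any interactions}]\label{cor}
Let $r\le1/128$, $d\ge1+\log_2n$, $r_1=2$ and $r_2=\dots=r_n=r$. There is an initial state such that, for every sequence of edge sets,
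\[
\min_{\z\in\mathbb{R}^d}\sum_{i=1}^n\|\x_i(t)-\z\|^2\ge cn\qquad\text{for all } t\le c\,\frac nr\Lambda(n,r).
\]
\end{cor}

\begin{rem}
Suppose the sets $\mathcal{E}_t$ are independent and take each value with probability at least $\delta$. \citet[Lemma~5]{CCMB} turn a uniform control time $t^*$ into the tail bound $(1-\delta^{t^*})^{\lfloor t/(t^*+1)\rfloor}$ for the RIBC convergence time. The quantity $T^*$ is the smallest $t^*$ that works for all admissible confidence bounds. We do not claim that the resulting power of $\delta$ is optimal for the RIBC system. Corollary~\ref{cor} gives a delay that no choice of interaction probabilities can remove.
\end{rem}

\section{Proof of main results}\label{sec:proofs}

We say that $i$ \emph{listens to} $j$ if $j\in\mcN_i(t)$. The controller can make $i$ listen to any set of agents within distance $r_i$. An agent that receives no instruction listens to nobody and stays in place. A set of agents of diameter at most $r$ \emph{averages} if each member listens to all the others, after which they share one opinion. A \emph{cluster} is a nonempty set of agents with a common opinion; it need not be maximal. Two disjoint clusters are \emph{connected} if their distance is at most the largest bound of their members.

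The proofs are arranged as follows.
\begin{itemize}
\item Lemma~\ref{lem:cap} bounds from below the time needed to empty one cap of $\B$. All our lower bounds follow by packing disjoint caps.
\item Lemmas~\ref{lem:tow} and~\ref{lem:merge} merge two connected clusters at a cost that decreases with their size.
\item Lemmas~\ref{lem:reach}--\ref{lem:main} use chains of agents to collect many clusters at once.
\end{itemize}

\subsection{The time needed to empty a cap}

In this subsection $r_1=2$ and $r_2=\dots=r_n=r$. We call agent $1$ the \emph{guide} and the others \emph{followers}. For a unit vector $\bu$, the \emph{depth} of $\x\in\B$ is $1-\langle\x,\bu\rangle$. The \emph{$h$-cap} at $\bu$ is the set of points of $\B$ of depth less than $h$.

Followers cannot cross an empty range of depths on their own. The guide narrows such a range by at most $r$ at a time. To narrow it again from the same side, the guide must listen to somebody beyond it. This throws the guide far inward, and its way back passes through all intermediate scales.

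\begin{lem}[\textbf{Emptying a cap}]\label{lem:cap}
Let $2r\le h\le1$. Suppose that at time $0$ the only agent in the $h$-cap at $\bu$ is a follower located at $\bu$, and that at time $T$ the cap is empty. Then the number of times $t<T$ at which the guide is in the cap is at least
\[
E(h):=\frac h{96r}\cdot\frac{\log(nh/r)}{\log n}.
\]
\end{lem}

\begin{proof}
Let $y_i(t)$ be the depth of agent $i$, and call $t<T$ a \emph{visit} if $y_1(t)<h$. Depth is affine and $1$-Lipschitz. Hence $y_i(t+1)$ is the mean of at most $n$ current depths, one of which is $y_i(t)$. For a follower, all these depths are within $r$ of $y_i(t)$.

\emph{Step 1: there are at least $h/(4r)$ visits.}
Let $j$ be the follower that starts at $\bu$, and put
\[
G(t):=\min\Big\{h,\min_{i\ne1,j}y_i(t)\Big\}-y_j(t).
\]
Then $G(0)=h$, $G(T)\le0$ and $G(t+1)\ge G(t)-2r$. If $G(t)>r$ and $t$ is not a visit, then $j$ listens to nobody and no follower listens to $j$, so $G(t+1)\ge G(t)$. Thus at least $(h-r)/(2r)\ge h/(4r)$ visits occur before $G$ first falls to $r$ or below.

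\emph{Step 2: the smallest depth moves slowly.}
Put $a(t):=\min_iy_i(t)$ and $b(t):=\min_{i\ge2}y_i(t)$. Then $a$ is nondecreasing and $b(t+1)\le b(t)+r$. We claim that $b(t)\le a(t)+(n-1)r$.

Suppose $a(t)<b(t)$, and let $s<t$ be the last earlier time with $a(s)=b(s)$. Order the followers by their depths at time $s+1$, and let $H$ be the longest initial segment in which consecutive depths differ by at most $r$. The largest depth $\gamma$ in $H$ satisfies
\[
\gamma\le b(s+1)+(n-2)r\le a(s)+(n-1)r,
\]
and all other followers are deeper than $\gamma+r$. At the times $s+1,\dots,t$ the guide is shallower than every follower. By induction, at these times $H$ and the guide have depths at most $\gamma$, and the other followers have depths above $\gamma+r$. So $b(t)\le\gamma$, which proves the claim.

With $\rho:=nr$ we obtain
\begin{equation}\label{front}
b(t)\le a(t)+\rho,\qquad a(t+1)\le a(t)+\rho .
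\end{equation}
Let $e(t):=y_1(t)-a(t)$. All depths at time $t$ are at least $a(t)$, so \eqref{front} gives
\begin{equation}\label{throw}
e(t+1)\ge\frac{y_i(t)-a(t)}n-\rho\qquad\text{for every } i\in\{1\}\cup\mcN_1(t).
\end{equation}

\emph{Step 3: visits at one scale.}
Take an integer $\kappa\ge0$, set
\[
L:=\frac h2(8n^2)^{-\kappa},\qquad\lambda:=\frac L{8n^2},\qquad g:=\frac L{4n}=2n\lambda,
\]
and assume $\lambda\ge\rho$. Call $t$ a \emph{$\kappa$-visit} if $a(t)<h/2$ and $\lambda<e(t)\le L$. Every $\kappa$-visit is a visit, and different values of $\kappa$ give disjoint sets of times. We show that there are at least $h/(8r)$ $\kappa$-visits. It suffices to find $L/(4r)$ of them in each time interval
\[
[t_0,t_1):=\{t:w\le a(t)<w+L\},\qquad w\in\{0,L,2L,\dots,h/2-L\}.
\]

By \eqref{front}, $b(t_0)\le w+2\rho$. The depths of the followers at time $t_0$ divide $(b(t_0),w+L)$ into at most $n-1$ open intervals, which we call \emph{gaps}. A gap is \emph{live} while its length exceeds $g$; note that $g>2r$. We process the times $t\in[t_0,t_1)$ in order. If $y_1(t)$ lies in a live gap and within $r$ of one of its endpoints, we move that endpoint to $y_1(t)$ and call $t$ a \emph{cut}.

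No follower enters or crosses a live gap. Indeed, suppose this holds up to time $t$, and that the gap $(\alpha,\beta)$ is live after $t$ has been processed. Then $y_1(t)$ is in neither $(\alpha,\alpha+r]$ nor $[\beta-r,\beta)$. So a follower of depth at most $\alpha$ listens only to depths at most $\alpha$, and a follower of depth at least $\beta$ listens only to depths at least $\beta$. The statement thus holds at time $t+1$. Applying it to the follower that had depth $b(t_0)$, we get
\begin{equation}\label{live}
a(t)\le\alpha\quad\text{for every gap $(\alpha,\beta)$ that is live once all times before $t$ are processed.}
\end{equation}

Since $a(t_1)\ge w+L$, no gap is live at the end. The total length of the gaps has therefore decreased by at least $L-2\rho-(n-1)g\ge L-ng=3L/4$. Each cut removes at most $r$, and at most $n-1$ cuts end the life of a gap. So at least $3L/(4r)-n\ge L/(2r)$ cuts leave their gap live. Let $t$ be such a cut. A later cut must exist; let $t'$ be the next one. We claim that $[t,t']$ contains a $\kappa$-visit.

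Suppose it does not. At a cut we have $e<L$, so $e(t)\le\lambda$ and $e(t')\le\lambda$. If $e(s)>\lambda$ for some $s\in[t,t')$, then $e(s)>L$, and \eqref{throw} with $i=1$ gives $e(s+1)>L/n-\rho>\lambda$. This would propagate to $t'$. Hence $e\le\lambda$ throughout $[t,t']$.

Let $(\alpha,\beta)$ be the shallowest live gap, which is the same gap just before both cuts. By \eqref{live}, at each of the two cuts $y_1\le\alpha+\lambda<\beta-r$. So both cuts move the endpoint $\alpha$ of this gap. Between them $\alpha=y_1(t)$, and $y_1(t')>\alpha$. Thus there is $s\in[t,t')$ with $y_1(s)\le\alpha<y_1(s+1)$. At time $s$ the guide listens to a follower deeper than $\alpha$, whose depth is then at least $\beta$. By \eqref{throw},
\[
e(s+1)\ge\frac{\beta-\alpha}n-\rho>2\lambda-\rho\ge\lambda,
\]
a contradiction. This proves the claim. Each time belongs to at most two of the intervals $[t,t']$, so $[t_0,t_1)$ contains at least $L/(4r)$ $\kappa$-visits.

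\emph{Step 4: summing over scales.}
The condition $\lambda\ge\rho$ reads $\kappa+1\le\nu$, where $\nu:=\log(h/(2nr))/\log(8n^2)$. By Steps 1 and 3, the number of visits is at least
\[
\frac h{8r}\max\{2,\lfloor\nu\rfloor\}\ge\frac h{24r}(\nu+2)=\frac h{24r}\cdot\frac{\log(32n^3h/r)}{\log(8n^2)}\ge E(h),
\]
because $8n^2\le n^4$.
\end{proof}

\subsection{Design of control algorithms for two clusters}

The idea of letting one agent shuttle between two clusters and drag them together comes from \citet[Lemma~4]{Chen24} and \citet[Lemma~6]{CCMB}. In the version below, that agent returns quickly by listening to many members of a cluster, and the cluster advances quickly by listening to that agent alone.

\begin{lem}[\textbf{Towing}]\label{lem:tow}
Let $F$ be a cluster of $m$ agents at $\ba$, let another agent be at $\bb$, and let $D:=\|\ba-\bb\|>r$. Let a further agent $s$ with $r_s\ge D$ lie on the segment $[\ba,\bb]$. Then $F$ can be moved along the segment to a distance in $(r/2,r]$ from $\bb$, in at most $4D/r$ hops of length at most $r/2$. Each hop takes at most $3+\log_{m+1}(2/r)$ steps. Only $F$ and $s$ move, and $s$ stays between $F$ and $\bb$.
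\end{lem}

\begin{proof}
While $F$ is farther than $r$ from $\bb$, make a hop as follows. First $s$ listens to the agent at $\bb$. Its distance $g$ from $F$ then exceeds $r/2$. While $g>r$, let $s$ listen to $\min\{m,\lceil g/r\rceil-1\}$ members of $F$. Such a step either divides $g$ by $m+1$ and leaves it above $r$, or replaces it by $g/\lceil g/r\rceil\in(r/2,r]$. So $g\in(r/2,r]$ after at most $1+\log_{m+1}(2/r)$ such steps. Finally every member of $F$ listens to $s$ alone, and $F$ advances by $g/2\in(r/4,r/2]$.
\end{proof}

\begin{lem}[\textbf{Merging}]\label{lem:merge}
Let $A$ and $A'$ be connected clusters at $\ba$ and $\bb$, with $j$ agents in total. The following can be done using only edges among these agents.
\begin{enumerate}
\item[(i)] The two clusters can be merged in at most $33\Lambda(j,r)/r$ steps.
\item[(ii)] Suppose that $|A'|\ge2$, or that some agent of $A$ has bound at least $\|\ba-\bb\|$. Let $\bp\in[\ba,\bb]$ satisfy $\|\bp-\bb\|\le r/2$, and let $0<\xi\le1/2$. Then the clusters can be merged within distance $\xi$ of $\bp$ in $O(\ell/r+\log(1/\xi))$ steps.
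\end{enumerate}
\end{lem}

\begin{proof}
Choose an agent $s$ of $A\cup A'$ with $r_s\ge\|\ba-\bb\|$, taking it from $A$ if possible.

(i) It is enough to reduce the diameter to at most $r$ and then average. If $s$ is alone in its cluster, it repeatedly halves its distance to the other cluster, and $3+\log_2(1/r)$ steps suffice in total. Otherwise let $F$ be the larger cluster with $s$ removed, and tow $F$ towards an agent of the other cluster different from $s$. Here $m+1\ge\max\{2,j/2\}\ge\sqrt j$. So the total time is at most
\[
\frac8r\Big(4+\frac{2\log(1/r)}{\log j}\Big)+1\le\frac{33}r\Lambda(j,r).
\]

(ii) If $\|\ba-\bb\|>r$, first bring $A$ close to $\bb$. When $A=\{s\}$, halve the distance until it is at most $r$. Otherwise tow $A\setminus\{s\}$ towards an agent of $A'\setminus\{s\}$. In every case all agents now lie on a segment of length at most $r$ that contains $\bp$ and has an agent at each end. Let all other agents listen to one agent at the end nearer to $\bp$. This halves the segment and preserves these properties. Repeat until the length is at most $\xi$, and then average.
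\end{proof}

\subsection{Design of parallel control algorithms}

Set
\[
\eps:=\frac r{8(d+1)},\quad k:=\Big\lceil\frac2\eps\Big\rceil,\quad\tau:=dk^2\log k,\quad N:=\Big\lfloor\Big(\frac5r\Big)^d\Big\rfloor,\quad K:=\Big\lceil d\Big(\frac{16}r\Big)^{\frac{d+1}2}\Big\rceil .
\]
Note that $k\ge32/r$, $k\ge d$ and $N\le K^2$. Two agents are \emph{next to} each other if their distance is at most $r/2$. A \emph{road} of length $m$ is a sequence of $m+1$ agents, its \emph{nodes}, each next to the previous one. Repeated nodes are allowed. We use five operations.

\begin{enumerate}
\item[(P1)] \emph{Compression.} The ball $\B$ can be covered by $N$ balls of radius $r/2$. So any set of agents can be turned into at most $N$ clusters in one step.

\item[(P2)] \emph{Walking.} An agent next to a node of a road is within $r$ of the following node, and is next to that node after listening to it once. So it can advance by one node per step. By listening repeatedly to a node, it comes within $\xi$ of it in $O(\log(1/\xi))$ steps. The nodes do not move, so any number of agents can walk at once.

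\item[(P3)] \emph{Retraction.} Suppose each agent of a set $U$ is joined to an agent $o\notin U$ by a road of length at most $m$, whose nodes may belong to $U$. Then all of $U$ can be brought next to $o$ in $m$ steps. Indeed, let an agent whose shortest road has length $j$ wait $m-j$ steps and then walk along that road. It listens to each node before the node starts to move.

\item[(P4)] \emph{Bridging.} Suppose an agent $s$ and at least $4D/r+2$ spare agents form a cluster at distance $D\le r_s$ from an agent $z$. Tow the spare agents towards $z$, leaving one behind before each hop. Once they are within $r$ of $z$, let one of them listen to $z$. After $O((D/r+1)\ell)$ steps there is a road of length less than $k$ from an agent at the starting point to $z$, and each spare agent is located at one of its nodes.

\item[(P5)] \emph{Straightening.} Suppose a road of length at most $10k$ joins agents at $\ba$ and $\bb$, and $10k$ spare agents can walk to it in $O(k)$ steps. Then in $O(k^2\log k)$ steps they can form, with the two end agents, a \emph{chord}. This means that every point of $[\ba,\bb]$ is within $2\eps$ of a member, and every member is joined to either end by a road of length at most $k$ inside the chord.
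\end{enumerate}

Operation (P5) is a variant of the go-to-the-middle rule for chains of relay robots \citep{Dynia}. To verify it, repeat nodes so that the road has length $m=10k$, and send one spare agent to within $r/4$ of each interior node. (The one remaining spare agent is not needed.) With the two ends, these agents form a chain whose consecutive differences have norm at most $r$. Let each interior member listen to its two neighbors in the chain, repeatedly. Each new difference is a convex combination of old differences, so these edges remain admissible. The deviation from the equally spaced configuration on $[\ba,\bb]$ has initial Euclidean norm at most $2\sqrt m$. At each step it is multiplied by a symmetric matrix with eigenvalues $(1+2\cos(j\pi/m))/3$, $1\le j<m$, all of modulus at most $1-m^{-2}$. After $O(k^2\log k)$ steps every member is within $\eps$ of its limit. Members at most ten places apart are then within $2/k+2\eps\le r/2$ of each other, and (P5) follows.

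\begin{lem}[\textbf{Reaching a point of the convex hull}]\label{lem:reach}
Let the agents $z_0,\dots,z_d$, not necessarily distinct, be joined to an agent $o$ by roads of length at most $k$. Let $\bq$ be in the convex hull of their opinions. Then $10dk$ spare agents next to $o$ can build, in $O(\tau)$ steps, a road of length at most $2k$ from $o$ to an agent within $2d\eps$ of $\bq$. No other agent moves, and each spare agent ends up joined to $o$ by a road of length at most $2k$.
\end{lem}

\begin{proof}
Choose points $\bq_0=\x_{z_0}$ and $\bq_i\in[\bq_{i-1},\x_{z_i}]$ with $\bq_d=\bq$. Suppose an agent $w_{i-1}$ within $2(i-1)\eps$ of $\bq_{i-1}$ is joined to $o$ by a road of length at most $2k$; we start with $w_0=z_0$. Straighten the road from $w_{i-1}$ through $o$ to $z_i$, which has length at most $3k$. Some member $w_i$ of the chord is within $2i\eps$ of $\bq_i$. Every member is joined to $o$ through $z_i$ by a road of length at most $2k$.
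\end{proof}

Sequences of the following kind are the convexly separated sequences of \citet{AMST}. We include a short volume argument for the bound we need.

\begin{lem}\label{lem:sep}
If each term of a sequence in $\B$ is farther than $r/4$ from the convex hull of the earlier terms, then the sequence has at most $K$ terms.
\end{lem}

\begin{proof}
Let $\bv_i$ be the terms and $P_i:=\conv\{\bv_1,\dots,\bv_i\}+\B\subseteq2\B$, with $P_0=\emptyset$. By a separating hyperplane, $P_i\setminus P_{i-1}$ contains a cap of depth $r/4$ of the ball $\bv_i+\B$. This cap contains a cone of height $r/4$ and base radius $\sqrt{r/4}$. Its volume is thus at least $\omega(r/4)^{(d+1)/2}/d$, where $\omega$ is the volume of the unit ball of $\mathbb{R}^{d-1}$. The volume of $2\B$ is at most $2^{d+1}\omega$, and the bound follows.
\end{proof}

The next algorithm plans all mergers in advance. For large groups it then carries out only the mergers that enlarge a convex hull, and collects the remaining agents in parallel.

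\begin{lem}\label{lem:main}
For all $n$, $d$ and $r$, we have $T^*(n,d,r)=O(K\tau)$.
\end{lem}

\begin{proof}
\emph{Step 1: separated sites.}
Compress all agents by (P1). Put $w:=r/(2\sqrt d)$ and $\sigma:=w/(N+1)$. In each coordinate, every interval $(jw,(j+1)w)$, $j\in\mathbb{Z}$, contains an open subinterval of length $\sigma$ that is free of opinions. Removing the corresponding slabs leaves boxes of diameter at most $r$ at mutual distance at least $\sigma$. Let the agents in each box average. We get at most $N$ clusters at mutual distance at least $\sigma$, which we call \emph{sites}. The \emph{leader} of a site is a fixed member with the largest bound.

\emph{Step 2: the plan.}
No agent moves in this step. Put $\eta:=(\sigma/(15N^2))^2$, so that $\log(1/\eta)=O(d\log k)$. A \emph{group} $X$ is a set of sites, with a \emph{center} $\bp(X)$ and a leader whose bound $R(X)$ is the largest in $X$. Initially each site is a group, centered at its own opinion. While there are two current groups with
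\[
\|\bp(Y)-\bp(Z)\|\le\max\{R(Y),R(Z)\},
\]
replace them by their union, led by whichever of the two leaders has the larger bound. If $Y$ and $Z$ are not both single sites, the union inherits the center of the one with more sites. Ties are broken arbitrarily.

If both are single sites, let $\ba$ be the opinion of the one that contains the new leader, and $\bb$ that of the other. Choose the new center $\bp\in[\ba,\bb]$ within $\sigma$ of $\bb$ so that
\begin{equation}\label{generic}
\big|\,\|\bp-\bq\|-R\,\big|>\eta
\end{equation}
for every site opinion or earlier center $\bq$ and every bound $R$ of a site leader. To see that this is possible, note that there are at most $2N^2$ conditions, and only those with $R\le3$ can fail. If one fails, the squared distance from $\bp$ to the projection of $\bq$ on the line through $\ba$ and $\bb$ lies in an interval of length $4R\eta\le12\eta$. So each condition excludes a length of at most $7\sqrt\eta$, and $14N^2\sqrt\eta<\sigma$.

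Thus \eqref{generic} holds for the centers of any two disjoint groups that are not both single sites. It follows that we reach an equilibrium if we leave the final groups with one site in place, and turn every other final group into a cluster within $\eta/2$ of its center. Different final groups will not listen to each other, so they are treated simultaneously.

\emph{Step 3: blocks.}
Apply Lemma~\ref{lem:merge}(ii) with $\xi=\eta/(8N)$ along the planned mergers. When two single sites merge, aim at the new center. Otherwise aim at the cluster whose center is inherited, which has at least two agents. By induction, a group of $j$ sites can be turned into a cluster within $(j-1)\xi\le\eta/8$ of its center, in $O(jk\log k)$ steps. The margin \eqref{generic} ensures that the clusters to be merged really are connected.

Put $M:=100dkK$. Call a group \emph{large} if it has more than $M$ sites, and \emph{small} otherwise. A \emph{seed} is a large group formed from two small ones. The \emph{blocks} are the seeds and the small groups that the plan merges with a large group. Each large final group is partitioned into blocks of at most $2M$ sites, and each large group inherits its center from one of its seeds. Turn all blocks and all small final groups into clusters, simultaneously. This takes $O(Mk\log k)=O(K\tau)$ steps and finishes the small final groups. From now on, ``leader'' means the leader of one of these blocks.

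Next consider the small blocks $Z$ that the plan merges with a large group $Y$ such that $R(Z)\ge\|\bp(Y)-\bp(Z)\|$. By \eqref{generic}, the seed with center $\bp(Y)$ is within the confidence bound of the leader of $Z$. Bring all such blocks simultaneously to within $r$ of their seeds, by towing or, for a single agent, by halving. Then bring them within $\eta/8$, and let each seed average with its newcomers. We count the newcomers as members of the seed and delete their mergers from the plan.

Each remaining block is now a cluster within $\eta/4$ of its center. We call its present opinion its \emph{position}. In each remaining merger of $Y$ and $Z$ above the level of the blocks,
\begin{equation}\label{sight}
\text{one of $Y$, $Z$ is large and contains a leader $s$ with } r_s>\|\bp(Y)-\bp(Z)\|+\eta .
\end{equation}

Each seed has at least $M$ agents that are not leaders. One of them is its \emph{beacon} and does not move during Step 4. The beacon of a large group is that of the seed from which it inherits its center. Each block also has a \emph{marker} within $\eps$ of its position. At first this is its leader. Before that leader first moves, we will park another agent within $\eps$ of it, and this agent becomes the marker.

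\emph{Step 4: networks.}
To each large group $X$ we attach a list $V(X)$ of block positions. For a seed, it consists of the position of the seed. For $X=Y\cup Z$, choose the names so that $Y$ is large and, if $Z$ is also large, $|V(Y)|\ge|V(Z)|$. Start with $V(Y)$ and, while some block position of $Z$ is farther than $r/4$ from the convex hull of the list, append it. By Lemma~\ref{lem:sep}, $|V(X)|\le K$. Every block position of $X$ is within $r/4$ of $\conv V(X)$. So is every agent of $X$, as long as the agents of $X$ listen only to each other.

A \emph{network} for $X$ consists of the following agents of $X$, none of them leaders:
\begin{itemize}
\item a \emph{base}, which is the beacon of some seed;
\item for each $\bv\in V(X)$ a \emph{spoke}, that is, a road of length at most $k$ from the base to an agent within $2\eps$ of $\bv$;
\item a \emph{reserve} of at least $M-1-60dk|V(X)|$ spare agents next to the base.
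\end{itemize}
Since $r/4+2\eps+2d\eps=r/2$, Carath\'eodory's theorem and Lemma~\ref{lem:reach} give the following property.
\begin{quote}
$(*)$ In $O(\tau)$ steps, $10dk$ reserve agents can join the base to any given agent within $r/4$ of $\conv V(X)$, by a road of length at most $2k+1$.
\end{quote}

We claim that the agents of $X$ alone can build a network for $X$ in $C_0\tau|V(X)|$ steps, where $C_0$ is an absolute constant. A seed is already a network, with one spoke of length $0$. Let $X=Y\cup Z$ as above. If $V(X)=V(Y)$, build the network for $Y$ and leave $Z$ untouched.

Otherwise, first build the networks for $Y$ and, if it is large, for $Z$. This is done simultaneously, in $C_0\tau|V(Y)|$ steps. If $Z$ is a small block, its leader serves as its base and beacon during this merger, and the roads inside $Z$ mentioned below have length $0$. Let $A\in\{Y,Z\}$ and $s\in A$ be as in \eqref{sight}.

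Use $(*)$ to join each of the two bases to the beacon of its group, and the base of $A$ to $s$. If $s$ has never moved, park a reserve agent within $\eps$ of it. Then let $s$ and $k$ reserve agents walk to the beacon of $A$, come within $\eta/4$ of it, and average. Their distance from the other beacon is at most $\|\bp(Y)-\bp(Z)\|+3\eta/4<r_s$. So (P4) joins the two beacons by a road of length at most $k$.

Now treat the points $\bv\in V(X)\setminus V(Y)$ one at a time. The marker of $\bv$ was placed using only agents of $Z$, so $(*)$ joins it to the base of $Z$. We obtain a road of length at most $7k+3$ from the base of $Y$ to this marker, passing through the two beacons and the base of $Z$. A reserve agent of $Y$ walks along it to within $\eps$ of the marker. Straightening the road from the base of $Y$ to that agent gives a spoke for $\bv$.

Each new point costs $O(\tau)$ steps and at most $40dk+11k+2\le60dk$ reserve agents, even if the link between the two bases is charged to it. There is at least one new point. Neither reserve runs out, because $|V(Z)|\le|V(Y)|$ when $Z$ is large, and $|V(X)|\le K$. Keeping the base and the reserve of $Y$, we get a network for $X$. This proves the claim if $C_0$ is large enough.

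\emph{Step 5: collection.}
For a large final group $X$, build its network in $O(K\tau)$ steps. Compress all its agents other than the spokes, the reserve and the beacon of $X$ into at most $N\le K^2$ clusters. The reserve contains $K$ disjoint crews of $10dk$ agents. In one round, the crews join $K$ clusters to the base by $(*)$, and (P3) brings these clusters and the crews next to the base. So $K$ rounds of $O(\tau)$ steps collect all the clusters.

Finally join the base to the beacon of $X$ by $(*)$. Every agent of $X$ is now joined to this beacon by a road of length $O(k)$. Bring all of them next to the beacon by (P3), then within $\eta/4$ of it, and let them average. The resulting cluster is within $\eta/2$ of $\bp(X)$.
\end{proof}

\subsection{Final proofs}

We use two facts about caps. First, a point $\x$ of the $h$-cap at $\bu$ satisfies $\|\x-\bu\|^2<2h$. So the $h$-caps at unit vectors at distance at least $\sqrt{8h}$ from each other are disjoint. Second, there are at least $\theta^{-(d-1)}$ unit vectors at mutual distance at least $\theta$. To see this, take a maximal $\theta$-separated subset of the unit ball of $\mathbb{R}^{d-1}$, compare volumes, and lift the subset to a hemisphere. In all lower bounds, $r_1=2$ and $r_2=\dots=r_n=r$.

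\begin{proof}[Proof of Theorem~\ref{thm1} and Corollary~\ref{cor}]
(i) Start with $n$ clusters of one agent each. While two clusters are connected, replace them by the cluster that Lemma~\ref{lem:merge}(i) produces. This defines a forest of mergers that ends in an equilibrium. A merger involves only its own agents, so we can start it as soon as its two clusters exist. By induction, a cluster of $m$ agents is formed by time $\frac{33}r\sum_{j=2}^m\Lambda(j,r)$.

The function $f(x)=\log x/\sqrt x$ is unimodal, and $f(2)$ exceeds half of its maximum $2/e$. So $f(j)\ge f(n)/2$ for $2\le j\le n$, and
\[
\sum_{j=2}^n\frac1{\log j}\le\frac{2\sqrt n}{\log n}\sum_{j=2}^n\frac1{\sqrt j}\le\frac{4n}{\log n}.
\]
Hence $\sum_{j=2}^n\Lambda(j,r)\le4n\Lambda(n,r)$, which proves (i).

(ii) and Corollary~\ref{cor}. Since $2^{d-1}\ge n$, we can place the followers at unit vectors at mutual distance at least $1/2$. Place the guide at the origin. The $\frac1{32}$-caps at these vectors are disjoint. Apply Lemma~\ref{lem:cap} to the $\frac1{64}$-caps. For $r\le1/128$ we have $\log\frac1{64r}\ge\frac17\log\frac1r$, so
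\[
E:=E(1/64)\ge\frac{\Lambda(n,r)}{7\cdot64\cdot96\,r}.
\]
The guide is in at most one cap at a time, so at time $t$ at most $t/E$ of the $\frac1{64}$-caps are empty. If $t\le(n-2)E/2$, at least $n/2$ of them contain an agent. Any $\z\in\B$ lies in at most one $\frac1{32}$-cap. So at least $n/2-1\ge n/6$ agents are at distance at least $1/64$ from $\z$. The minimum in Corollary~\ref{cor} is attained at the mean opinion, which lies in $\B$. This proves the corollary. In particular there is no consensus at such a time $t$, which proves (ii).

(iii) Place two followers at opposite unit vectors and all other agents at the origin. The two $1$-caps are disjoint, so one of them is empty at consensus. Lemma~\ref{lem:cap} gives the bound $E(1)=\Lambda(n,r)/(96r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Let $m:=\min\{n-1,\lceil(16r)^{-(d-1)/2}\rceil\}$. Place $m$ followers at unit vectors at mutual distance at least $4\sqrt r$, and all other agents at the origin. The $2r$-caps at these vectors are disjoint, so at least $m-1$ of them are empty at consensus. By Lemma~\ref{lem:cap} the guide has been in each of those, which takes at least $m-1$ steps. The upper bound follows from Lemma~\ref{lem:main}, since
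\[
K\tau=O\big(d^4\,4^d\,r^{-(d+5)/2}\log(2d/r)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
The lower bound is contained in Theorem~\ref{thm2}. In Appendix~\ref{app} we show that, for $d\ge7$ and every integer $J\ge1$,
\begin{equation}\label{consbound}
\Tc(n,d,r)\le C(d,J)\,r^{-(d-1)/2-2/J}\,\ell^2 .
\end{equation}
Since $J$ is arbitrary, the theorem follows.
\end{proof}

\section{Conclusions}\label{sec:concl}

For $r\le1/128$ and $d\ge1+\log_2n$, the control time of \citet{CCMB} can be reduced by a factor of order $\min\{\log n,\log(1/r)\}$ and no further. In a fixed dimension, the minimum time is bounded independently of $n$, and its exponent in $1/r$ is $d/2+O(1)$.

Several questions remain. We do not know the exact exponent when $r_1<2$ is allowed, or when $d\le6$. Our lower bounds hold for undirected interactions as well, but our controls use directed edges, so the undirected problem may be slower. The controls also use full knowledge of the state, and it would be of interest to know whether local rules can match them.

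\appendix
\section{The proof of inequality (\ref{consbound})}\label{app}

Here all constants may depend on $d$ and $J$, so that $k=O(1/r)$ and $\tau=O(r^{-2}\ell)$. Agent $1$, the guide, has $r_1\ge2$ and can come within $\eps$ of any stationary agent in $O(\ell)$ steps.

We use the theorem of \citet{BI}: for $0<h\le2$, every compact convex subset of $\B$ is within Hausdorff distance $h/2$ of a polytope with $O(h^{-(d-1)/2})$ vertices. Apply it to the convex hull of a finite set $P\subset\B$, project the vertices onto $\conv P$, and use Carath\'eodory's theorem. We get a subset of $P$ of size $O(h^{-(d-1)/2})$ whose convex hull is within $h$ of every point of $P$.

\emph{Start.} Compress all agents except the guide. By Lemma~\ref{lem:merge}(i), merge the resulting clusters one by one with the cluster of the guide, until it has at least $C_1k+2$ agents or consensus is reached. Here $C_1$ is a large integer constant. This takes $O(r^{-2}\ell)$ steps. In this cluster choose a base $o$ other than the guide. The members other than $o$ and the guide form the reserve. The remaining clusters, at most $N$ in number, are called \emph{loose}.

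Put $h_j:=2(r/8)^{j/J}$, so that $h_0=2$ and $h_J=r/4$. For $j=0,\dots,J$ we construct a convex set $Q_j$ and some stationary roads, the \emph{piers of level $j$}, with two properties.
\begin{enumerate}
\item[(a)] Every loose cluster is within $h_j$ of $Q_j$.
\item[(b)] For each $\bq\in Q_j$, a crew of $O(k)$ reserve agents can build, in $O(\tau)$ steps, a road of length at most $2k$ from $o$ to an agent within $2d\eps$ of $\bq$. It uses only $o$ and the piers of levels at most $j$, and its members remain joined to $o$ by roads of length $O(k)$.
\end{enumerate}
For $j=0$ take $Q_0=\{\x_o\}$ and no piers. We choose $C_1$ so that $C_1k$ bounds the crew size at all levels.

The work is done in \emph{rounds}. In a round, a reserve of size $R\ge C_1k$ forms $\lfloor R/(C_1k)\rfloor$ crews. These apply (b) simultaneously, each crew serves one target, and the crews return by (P3). A round takes $O(\tau)$ steps, plus the time used by the guide. If every crew brings back at least one new agent, $R$ grows by a factor $1+\Omega(r)$. If no loose cluster remains at some point, we skip to the dismantling of the piers.

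\emph{From level $j$ to level $j+1$.} Put $W_j:=\lceil C_2h_{j+1}^{-(d-1)/2}h_j/r\rceil$. For a large constant $C_2$ we have $W_j\ge C_1k$.

First enlarge the reserve to at least $2W_j$ agents. In each round, the crews build roads towards the points of $Q_j$ nearest to distinct loose clusters. The guide treats these clusters in turn. It comes within $\eps$ of a cluster, averages with it, and tows it to within $r$ of the end of its road. The clusters then walk to $o$ and join the reserve. By (a), the guide needs $O(\ell h_j/r)$ steps per cluster. We stop as soon as enough agents have been fetched, so at most $2W_j$ clusters are fetched, in $O(\ell/r)$ rounds.

Next choose $O(h_{j+1}^{-(d-1)/2})$ loose clusters whose convex hull $Q_{j+1}$ is within $h_{j+1}$ of all loose clusters. We call them \emph{tips} and no longer count them as loose. Then (a) holds at level $j+1$. For each tip fix a point $\bq'\in Q_j$ within $h_j$ of it, and let a crew build a road towards $\bq'$. The guide and $O(h_j/r)$ reserve agents come within $\eps$ of the end of this road, average, and apply (P4). The result is a pier: a road of length less than $k$ to the tip, starting at an agent within $(2d+1)\eps\le r/4$ of $\bq'$. The guide needs $O(\ell h_j/r)$ steps per pier. If $C_2$ is large, the piers of this level use at most $W_j$ agents in total. The other $W_j$ reserve agents supply the crews, so $O(k)$ rounds suffice.

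To check (b) at level $j+1$, write $\bq\in Q_{j+1}$ as a convex combination of $d+1$ tips. For each of them, apply (b) at level $j$ to its point $\bq'$. The end of the resulting road is next to the start of the pier. So the tip is joined to $o$ by a road of length at most $3k$, and (P5) gives one of length at most $k$. Lemma~\ref{lem:reach} now yields (b). The crew size and the time grow by a constant factor per level.

\emph{End.} At level $J$, every loose cluster is within $r/4$ of $Q_J$. It is thus next to the end of a road given by (b), and can walk to $o$ without the guide. The reserve grows geometrically and there are at most $N$ loose clusters, so $O(\ell/r)$ rounds collect them all.

Then dismantle the piers, from the highest level down. A crew reconnects a pier of level $j$ using (b) at level $j-1$, and (P3) brings all agents of the pier and of its tip next to $o$. Again $O(\ell/r)$ rounds per level suffice. Finally the guide comes next to $o$, and all agents average.

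Apart from the work of the guide, the rounds take $O(\tau\ell/r)=O(r^{-3}\ell^2)$ steps. Between levels $j$ and $j+1$ the guide works for $O(W_j\ell h_j/r)$ steps, and
\[
\frac{W_jh_j}r=O\big(r^{-2-2/J}\,h_{j+1}^{-(d-5)/2}\big)=O\big(r^{-(d-1)/2-2/J}\big),
\]
because $h_j=(8/r)^{1/J}h_{j+1}$ and $h_{j+1}\ge r/4$. Since $(d-1)/2\ge3$, this proves \eqref{consbound}.\qed

\end{document}
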